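# Hard Labels Between Noise Levels Determine the Data: Marr's Conjecture for Differences of Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several generative models learn a distribution by classifying the level of Gaussian noise added to a sample. They rely on the posterior probabilities of the classifier, and it is natural to ask whether its hard labels already determine the distribution. This question is a case of Marr's conjecture, that an image is determined by its multiscale zero-crossings, for the difference-of-Gaussians filter. We settle the conjecture for this filter in every dimension. It holds for all exponentially decaying signals whenever the ratio of the two widths is algebraic, and more generally for all but countably many ratios. Some restriction is needed in our class of signals, since the statement fails for a dense set of ratios. We then quantify the result for distributions with bounded support. For almost every ratio, the hard labels at $J$ levels determine the distribution up to Wasserstein distance $\Theta(1/J)$. For every rational ratio, they determine it up to $O(\log J/\sqrt J)$.

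## 1 Introduction

Density estimation can be reduced to classification [10]. A successful form of this reduction interpolates between data and noise, and trains classifiers to tell the intermediate distributions apart [18, 22]. The usual intermediate distributions are Gaussian smoothings of the data, often along a geometric schedule [19]. These methods read density ratios from the *soft* outputs of the classifiers. Minimizing the classification error, however, only fixes the *hard* labels. It is not clear how much of the data distribution these labels retain.

The same question is much older in the theory of vision. The Bayes boundary between the noise levels $\sigma$ and $\kappa\sigma$ is the set where the data, filtered by a difference of two Gaussians, changes sign. Marr and his collaborators used this filter to model the early visual channels, and suggested that such zero-crossings form a complete representation of an image [16, 15]. The filter remains standard, with ratios such as $\kappa=1.6$ [15] or $\kappa=2^{1/3}$ [14]. Its normalized limit as $\kappa\to1$ is the Laplacian of the Gaussian.

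**Limitations of known results.** Classical uniqueness theorems restrict the signal or use more data than the zero-crossings. They concern band-limited signals [13, 8], generic polynomial signals [23], or zero-crossings supplemented with gradients [11]. Some decay is necessary for the Laplacian filter, as Meyer showed with periodic counterexamples [17].

**Closely Related Work.** Allen and Kon [1] state Marr's conjecture for the Laplacian filter. They also ask which other filters allow every rapidly decaying signal to be identified from its zeros along a sequence of scales tending to infinity. They prove that a *genericity condition* on the derivatives of the filter is sufficient, and verify it for the Laplacian in dimension one. To our knowledge, it has not been verified in the literature for any filter in dimension $d\ge2$, nor for a difference of Gaussians in any dimension. We use their reduction to moments. They also use the Hermite–Lindemann theorem to separate zeros in a one-dimensional example, and that theorem is central to our proof.

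**Our contributions.** We answer the question for differences of Gaussians.

1. We identify two obstructions. Uniqueness fails for a dense set of ratios, and $J$ noise levels always leave an ambiguity of order at least $1/J$.
2. We prove Marr's conjecture for this filter in every dimension, for every ratio outside a countable set of transcendental numbers. No sign or genericity assumption is made on the signal. In particular, the Bayes classifiers between consecutive noise levels determine the data distribution.
3. We show that the rate $1/J$ is attained for almost every ratio, and we give a polynomial rate for every rational ratio. Both bounds tolerate small errors in the classifiers.

## 2 General framework for zero-crossings

Fix $d\ge1$ and $\kappa>1$. Let $G_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$, and write
$$G=G_1,\qquad \psi_\sigma=G_\sigma-G_{\kappa\sigma},\qquad \psi=\psi_1 .$$

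**Definition 1 (Signals).** The class $\mathcal E$ consists of the finite sums of partial derivatives, of order zero or more, of real signed measures $\mu$ on $\mathbb R^d$ such that $\int e^{\epsilon|z|}\,d|\mu|(z)<\infty$ for some $\epsilon>0$.

This class contains the exponentially decaying functions and the probability distributions with exponential tails.

**Definition 2 (Zero-crossings).** For a continuous $u:\mathbb R^d\to\mathbb R$, let $Z(u)$ be the set of points in every neighborhood of which $u$ takes both positive and negative values.

**Definition 3 (Complete ratio).** The ratio $\kappa$ is *complete* in dimension $d$ if the following holds for every sequence $\sigma_j\to\infty$ and all $f,g\in\mathcal E$ with $f\neq0$. If $g*\psi_{\sigma_j}$ vanishes on $Z(f*\psi_{\sigma_j})$ for every $j$, then $g$ is a scalar multiple of $f$.

Only an inclusion is assumed here. Completeness therefore implies the usual forms of the conjecture, in which the zero sets or the signs coincide.

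**Definition 4 (Noise-level classifier).** Let $\mu$ be a probability distribution. The Bayes classifier between $\mu*G_\sigma$ and $\mu*G_{\kappa\sigma}$, under equal priors, is
$$h^\mu_\sigma(x)=\mathbb 1\{(\mu*\psi_\sigma)(x)>0\}.$$

To measure what finitely many classifiers leave undetermined, we use the 1-Wasserstein distance $\mathcal W$.

**Definition 5 (Ambiguity).** Fix $\sigma_0>0$ and let $\sigma_j=\sigma_0\kappa^j$. For $J\geq1$ and $\eta\in[0,1)$, let $\operatorname{Amb}(J,\eta)$ be the supremum of $\mathcal W(\mu,\nu)$ over the probability distributions $\mu,\nu$ on the closed unit ball such that
$$\mathbb P_{X\sim\mu*G_{\sigma_j}}\big[h^\mu_{\sigma_j}(X)\ne h^\nu_{\sigma_j}(X)\big]\le\eta\qquad(0\le j<J).$$

Throughout, $C\ge1$ denotes a constant that depends only on $d,\kappa,\sigma_0$ and may change from line to line. Complete proofs are in the appendices.

## 3 Limitations of hard labels

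We begin with two negative results, which fix the form that a positive one can take.

### 3.1 Exceptional ratios

***Intuition of Proposition 1.*** *The zero-crossings of a point mass form a sphere whose radius depends on $\kappa$. We can tune $\kappa$ so that a high-order derivative of the filter vanishes on this sphere. A small multiple of that derivative is then invisible.*

**Proposition 1 (Incomplete ratios are dense).** *In every dimension, there is a dense set of ratios $\kappa>1$ with the following property. For some $k\geq1$ and $\epsilon>0$, the signals $f=\delta_0$ and $g=\delta_0+\epsilon\Delta^k\delta_0$ satisfy $\operatorname{sign}(f*\psi_\sigma)=\operatorname{sign}(g*\psi_\sigma)$ for all $\sigma\ge1$.*

Any proof of completeness must therefore distinguish between arbitrarily close values of $\kappa$.

### 3.2 Finitely many noise levels

***Intuition of Proposition 2.*** *For a radial distribution, a coarse level reveals a single radius. Thus $J$ levels impose about $J$ linear constraints, which leave room to move a constant fraction of the mass by a distance of order $1/J$.*

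**Proposition 2 (Lower bound on the ambiguity).** *For every $d$, $\kappa$ and $\sigma_0$, we have $\operatorname{Amb}(J,0)\ge 1/(CJ)$.*

## 4 Recovering a signal from its zero-crossings

### 4.1 Rigidity of the derivatives of the filter

At large scales, the response of a signal resembles $\Psi_p:=p(\partial)\psi$, where $p$ is a homogeneous polynomial formed from its first nonzero moments. Our main technical result is that the zero-crossings of $\Psi_p$ single it out among the homogeneous derivatives of all orders. This is the genericity condition of [1].

***Intuition of Theorem 1.*** *On the zero set of $\Psi_p$, an exponential of $|x|^2$ equals a rational function. If a second derivative vanishes there too, we can eliminate the exponential, and the set becomes algebraic. The two descriptions are compatible only on spheres, where transcendence rules out a coincidence.*

**Theorem 1 (Rigidity).** *For every $d\geq 1$, there is a countable set $\mathcal R_d$ of transcendental numbers such that the following holds for all $\kappa\in(1,\infty)\setminus\mathcal R_d$. Let $p\ne0$ and $q$ be real homogeneous polynomials of arbitrary degrees. If $\Psi_q$ vanishes on $Z(\Psi_p)$, then $q$ is a scalar multiple of $p$.*

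**Sketch of proof of Theorem 1.** Eliminating the exponential gives a polynomial $D$ that vanishes on $Z(\Psi_p)$. If $D\ne0$, this set is semialgebraic, and we show that $\Psi_p$ and $\Psi_q$ vanish on a common sphere. Expanding in spherical harmonics gives two distinct equations for its radius. For algebraic $\kappa$, they contradict the Hermite–Lindemann theorem. If $D=0$, then $\Psi_q/\Psi_p=q/p$. A nonconstant denominator of this fraction would produce a zero-crossing of $\Psi_p$ at which $\Psi_q\neq0$. $\square$

### 4.2 Uniqueness results

***Intuition of Theorem 2.*** *Every combination of $f$ and $g$ has a response that vanishes on the zero-crossings of $f$. By rigidity, its first nonzero moments are proportional to those of $f$. The combination that cancels these moments must therefore be zero.*

**Theorem 2 (Marr's conjecture for differences of Gaussians).** *In every dimension $d$, every ratio $\kappa\in(1,\infty)\setminus\mathcal R_d$ is complete. In particular, every algebraic ratio is complete.*

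Together with Proposition 1, this shows that the incomplete ratios form a countable dense set of transcendental numbers. The theorem covers the ratios quoted in the introduction, and every geometric schedule that interpolates between two rational noise levels.

**Corollary 1 (Hard labels determine the data).** *Let $\kappa\in(1,\infty)\setminus\mathcal R_d$ and $\sigma_j=\sigma_0\kappa^j$. Let $\mu,\nu$ be probability distributions on $\mathbb R^d$, each with a finite exponential moment. If $h^\mu_{\sigma_j}=h^\nu_{\sigma_j}$ almost everywhere for infinitely many $j\ge0$, then $\mu=\nu$.*

Unequal priors correspond to the filter $G-\beta G_\kappa$. For algebraic $\kappa$, the proofs apply unchanged to every algebraic $\beta\in(0,\kappa^d)$. This interval cannot be enlarged, because for $\beta\ge\kappa^d$ the Bayes classifier is constant.

## 5 Discussion on the number of noise levels

Corollary 1 uses infinitely many exact classifiers. We now consider finitely many approximate ones.

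***Intuition of Theorem 3.*** *Along the decision boundary of $\mu$, the response of $\nu$ is analytic in $1/\sigma$. Vanishing at $J$ points in geometric progression makes its first Taylor coefficients as small as $e^{-\Omega(J^2)}$. For a typical ratio, recovering $N$ moments from these coefficients loses a factor $e^{O(N^2)}$. We can thus take $N$ proportional to $J$.*

**Theorem 3 (Rate of identification).** *Let $L=\min\{J,\sqrt{\log(1/\eta)}\}$, with $L=J$ when $\eta=0$, and suppose $L\ge2$. For every $d$ and $\sigma_0$:*

- *for Lebesgue-almost every $\kappa>1$, $\operatorname{Amb}(J,\eta)\le C/L$;*
- *for every rational $\kappa>1$, $\operatorname{Amb}(J,\eta)\le C\log L/\sqrt L$.*

**Sketch of proof of Theorem 3.** The Taylor coefficients and the moments of $\nu-\mu$ are related by a triangular system. Its diagonal entries are differences of Laguerre polynomials. We bound them from below by counting complex zeros for almost every $\kappa$, and by a transcendence measure for rational $\kappa$. Polynomial approximation of Lipschitz functions then converts moment bounds into a Wasserstein bound, as in [12]. $\square$

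By Proposition 2, $\operatorname{Amb}(J,0)=\Theta(1/J)$ for almost every ratio. For these ratios, $\Theta(1/\epsilon)$ levels are necessary and sufficient to identify the data to accuracy $\epsilon$.

## 6 Conclusion & Future Works

**The exceptional ratios.** The signals in Proposition 1 are generalized functions. We do not know whether an exceptional ratio can confuse two probability distributions. Our proof also needs $\kappa>1$, and we make no claim about the Laplacian limit.

**Rates and precision.** For a given rational ratio, a gap remains between $1/J$ and $\log J/\sqrt J$. Our constants depend on the dimension, and the dependence on the classification error is only logarithmic. Theorem 3 concerns identification and does not provide an efficient training method.

**Conclusion.** For every algebraic ratio and in every dimension, the zero-crossings of a difference of Gaussians determine an exponentially decaying signal up to a scalar. Consequently, the hard labels between consecutive noise levels determine the data distribution.

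## A Definitions

**Definition 6 (Rescaled response).** For $f\in\mathcal E$ and $t=1/\sigma$, let
$$U_f(x,t)=\sigma^d(f*\psi_\sigma)(\sigma x)=\langle f(z),\psi(x-tz)\rangle,\qquad p_n^f(\xi)=\tfrac1{n!}\langle f(z),(-\xi\cdot z)^n\rangle .$$

The function $U_f(\cdot,t)$ is real analytic. All derivatives of $\psi$ are bounded, so Taylor's formula gives, uniformly in $x\in\mathbb R^d$ as $t\to0$,
$$U_f(x,t)=\sum_{n\le N}t^n\,\Psi_{p^f_n}(x)+O(t^{N+1}).\tag{1}$$
If $f$ has compact support, $U_f$ is entire in $(x,t)$ and the full series converges locally uniformly. For any $f\in\mathcal E$, the Fourier transform is analytic in a strip and has Taylor series $\sum_np_n^f(i\xi)$. Hence $f\ne0$ has a first nonzero $p^f_n$, which we call its *leading polynomial*.

**Definition 7 (Hermite transform).** For $p$ homogeneous of degree $n$, define polynomials $P,P^*$ by $p(\partial)G=PG$ and $P^*(x)=\kappa^{-n}P(x/\kappa)$. Define $Q,Q^*$ from $q$ in the same way.

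The top-degree part of $P$ is $(-1)^np$. Put
$$a=\tfrac12(1-\kappa^{-2}),\qquad\lambda(\rho)=\kappa^{-d}e^{a\rho}.$$
Since $G_\kappa(x)=\lambda(|x|^2)G(x)$, we have
$$\Psi_p(x)=G(x)\big(P(x)-\lambda(|x|^2)P^*(x)\big).\tag{2}$$
In particular, $\psi$ is positive inside and negative outside the sphere of radius $r_*$, where
$$r_*^2=\rho_*=\frac{2d\log\kappa}{1-\kappa^{-2}}.$$
Its radial derivative on this sphere is negative.

**Definition 8 (Radial profiles).** For integers $k,l\ge0$, let $b_{k,l}=\prod_{i=0}^{k-1}(d+2l+2i)$ and
$$m_{k,l}(\rho)=\sum_{i=0}^k\binom ki\frac{(-\rho)^i}{b_{i,l}},\qquad m^*_{k,l}(\rho)=\kappa^{-2k-2l}\,m_{k,l}(\rho/\kappa^2).$$
We also set $E_{k,l}=m_{k,l}(\rho_*)-m_{k,l}^*(\rho_*)$.

The polynomial $m_{k,l}$ is the Laguerre polynomial $L_k^{(l+d/2-1)}(\rho/2)$ divided by its value at $0$. Its zeros are real and positive [20], and $b_{i,l}\ge i!$. Therefore, for complex $\rho$,
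$$|m_{k,l}(\rho)|\le e^{2\sqrt{k|\rho|}},\qquad\text{and}\qquad |m_{k,l}(\rho)|\ge1\ \text{ if }\operatorname{Re}\rho\le0.\tag{3}$$

A homogeneous polynomial of degree $n$ has a unique expansion $p=\sum_{2k+l=n}|\xi|^{2k}H_l$, with $H_l$ harmonic and homogeneous of degree $l$ [9]. We have $H_l(\partial)G=(-1)^lH_lG$. For a polynomial $m$ in $\rho=|x|^2$, direct differentiation gives
$$\Delta(H_l\,m\,G)=H_l\,G\,\big[4\rho m''+(2d+4l-4\rho)m'+(\rho-d-2l)m\big].$$
By induction, $\Delta^k(H_lG)=(-1)^kb_{k,l}m_{k,l}H_lG$. With $Y_l=(-1)^{k+l}b_{k,l}H_l$, it follows that
$$P(x)=\sum_{2k+l=n}Y_l(x)\,m_{k,l}(|x|^2),\qquad P^*(x)=\sum_{2k+l=n}Y_l(x)\,m^*_{k,l}(|x|^2).\tag{4}$$

## B Proofs of Section 3

### B.1 Proof of Proposition 1

Fejér's formula [20, Theorem 8.22.1] states that, for fixed $\alpha$ and uniformly for $y$ in a compact subset of $(0,\infty)$,
$$L_k^{(\alpha)}(y)=\pi^{-1/2}e^{y/2}y^{-\alpha/2-1/4}k^{\alpha/2-1/4}\Big[\cos\big(2\sqrt{ky}-\tfrac{\alpha\pi}2-\tfrac\pi4\big)+O(k^{-1/2})\Big].$$
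Let $I\subset(1,\infty)$ be a compact interval of positive length. The second term of $E_{k,0}$ carries the factor $\kappa^{-2k}$. Hence, uniformly for $\kappa\in I$, the number $E_{k,0}$ is a positive multiple of
$$\cos\big(\sqrt{2k\rho_*}-(d-1)\pi/4\big)+o(1).$$
Since $\rho_*$ is not constant on $I$, for large $k$ there is a $\kappa\in I$ with $E_{k,0}=0$.

For this pair, (2) and (4) give
$$\frac{\Delta^k\psi}{\psi}=(-1)^kb_{k,0}\,\frac{m_{k,0}(\rho)-\lambda(\rho)m^*_{k,0}(\rho)}{1-\lambda(\rho)},\qquad\rho=|x|^2 .$$
The denominator has a single zero, which is simple, at $\rho_*$. The numerator vanishes there, so the quotient is continuous on $[0,\infty)$. It tends to $+\infty$ as $\rho\to\infty$, and is therefore bounded below. For small $\epsilon>0$ and all $0<t\le1$, the function $U_g=\psi+\epsilon t^{2k}\Delta^k\psi$ thus has the sign of $U_f=\psi$. $\square$

### B.2 Proof of Proposition 2

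**Lemma 1 (Decision boundary at coarse levels).** *There is $t_0\in(0,1)$, depending only on $d$ and $\kappa$, such that the following holds for every probability distribution $\mu$ on the unit ball and every unit vector $\theta$.*

1. *For $0\le t\le t_0$, the function $r\mapsto U_\mu(r\theta,t)$ has exactly one zero $r_\theta(t)$ in $[0,\infty)$. It is positive before this zero and negative after it, and its derivative there is at most $-1/C$.*
2. *The function $r_\theta$ extends holomorphically to $|t|\le t_0$, with $r_\theta(0)=r_*$ and $|r_\theta(t)-r_*|<1$.*

*Proof.* For $t\geq0$, the integral $U_\mu(r\theta,t)=\int\psi(r\theta-tz)\,d\mu(z)$ is positive when $0\le r<r_*-t$ and negative when $r>r_*+t$. In between, its derivative in $r$ is within $Ct$ of the radial derivative of $\psi$ at $r_*$. This proves the first part.

Choose $\delta\in(0,1)$ such that $r_*$ is the only complex zero of $r\mapsto\psi(r\theta)$ in $|r-r_*|\le\delta$. On this disc, $|U_\mu(r\theta,t)-\psi(r\theta)|\le C|t|$ for complex $|t|\le1$. If $t_0<\delta$ is small enough, Rouché's theorem gives a unique zero in the disc for $|t|\le 2t_0$, and this zero is simple. It depends holomorphically on $t$ by the implicit function theorem. $\square$

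*Proof of Proposition 2.* Let $\omega_u$ be the uniform distribution on the sphere of radius $u$. For a bounded measurable $s:[0,1]\to\mathbb R$, set
$$\mu_s=\int_0^1s(u)\,\omega_u\,du,\qquad w_{j,s}(r)=(\mu_s*\psi_{\sigma_j})(re_1).$$
Call a level $j$ *coarse* if $1/\sigma_j\le t_0$, and *fine* otherwise. There are at most $C$ fine levels.

At a coarse level, $w_{j,1}$ has one zero in $[0,\infty)$, and it is simple, by Lemma 1. At a fine level, $w_{j,1}$ is analytic and negative for large $r$, so it has finitely many zeros. We require that $\int_0^1 s=0$ and that, for each $j<J$, the function $w_{j,s}$ vanishes at the zeros of $w_{j,1}$ in $[0,\infty)$ with at least the same multiplicities. These requirements say that $s$ is orthogonal to $N\le J+C$ continuous functions.

The Hobby–Rice theorem [6] states that, given $N$ integrable functions on $[0,1]$, some $s:[0,1]\to\{-1,1\}$ with at most $N$ sign changes is orthogonal to all of them. Fix such an $s$.

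At each fine level, $|w_{j,s}|\le C|w_{j,1}|$ on $[0,\infty)$, with $C$ independent of $s$ and $J$. For $r>\sigma_jr_*+1$, this holds with constant $1$, because $\psi_{\sigma_j}(re_1-z)<0$ for all $z$ in the unit ball. On the remaining compact interval, it follows from Taylor's formula at the zeros of $w_{j,1}$, since each derivative of $w_{j,s}$ is bounded independently of $s$.

Let $\mu=\mu_1$ and $\nu=\mu_{1+\epsilon s}$, with $\epsilon=1/(2C)$. Both are radial probability distributions. Their classifiers agree at the fine levels by the bound above. They agree at the coarse levels by Lemma 1, since the two responses have the same zero.

The sign changes of $s$ cut $[0,1]$ into at most $N+1$ intervals, of lengths $\ell_i$. Let $\varphi(u)$ be $s(u)$ times the distance from $u$ to the set of their endpoints. Then $z\mapsto\varphi(|z|)$ is 1-Lipschitz, so
$$\mathcal W(\mu,\nu)\ge\epsilon\int_0^1\varphi(u) s(u)\,du=\frac\epsilon4\sum_i\ell_i^2\ge\frac{\epsilon}{4(N+1)}.\qquad\square$$

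## C Proofs of Section 4

### C.1 Proof of Theorem 1

We use the following classical facts.

- **Hermite–Lindemann** [2]. If $y\neq0$ is algebraic, then $e^y$ is transcendental.
- **Semialgebraic sets** [3, Chapter 2]. They are stable under Boolean operations, closure and images by rational maps. Each has finitely many connected components, all semialgebraic. A planar semialgebraic set with finite vertical fibres is a finite union of points and of graphs of analytic algebraic functions over open intervals.
- **Sign-changing criterion** [3, Theorem 4.5.1]. An irreducible real polynomial that takes both signs divides every real polynomial that vanishes on its real zero set.

We also use an elementary observation.

$(\ast)$ *A real analytic function $u$ that takes both signs on a connected open set has a zero-crossing in that set.*

Otherwise the interiors of $\{u\ge0\}$ and $\{u\le0\}$ would cover the set. They are disjoint by analyticity, which contradicts connectedness.

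**Definition 9 (Resonant ratios).** Let $\mathcal R_d$ be the set of $\kappa>1$ for which there exist $\rho>0$ and distinct pairs $(k,l)$, $(k',l')$ such that
$$m_{k,l}(\rho)=\lambda(\rho)\,m^*_{k,l}(\rho)\ne0\qquad\text{and}\qquad m_{k',l'}(\rho)=\lambda(\rho)\,m^*_{k',l'}(\rho).\tag{5}$$

**Lemma 2 (Resonances are rare).** *The set $\mathcal R_d$ is countable and contains no algebraic number.*

*Proof.* Fix two distinct pairs, and let
$$F(\kappa,\rho)=m_{k,l}(\rho)\,m^*_{k',l'}(\rho)-m_{k',l'}(\rho)\,m^*_{k,l}(\rho).$$
This is a polynomial in $\rho$ and $1/\kappa$ with rational coefficients, and (5) implies $F=0$. The fraction $m^*_{k,l}/m_{k,l}$ equals $\kappa^{-2k-2l}$ at $\rho=0$ and tends to $\kappa^{-4k-2l}$ at infinity. These two values determine $(k,l)$. Hence $F(\kappa,\cdot)$ is a nonzero polynomial for every $\kappa>1$.

Suppose that $\kappa$ is algebraic and that $F(\kappa,\rho)=0$ with $\rho>0$. Then $\rho$ is algebraic. The first condition in (5) would make $e^{a\rho}=\kappa^dm_{k,l}(\rho)/m^*_{k,l}(\rho)$ algebraic, although $a\rho$ is algebraic and nonzero. By Hermite–Lindemann, that condition fails.

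For countability, split the set $\{F=0\}\subset(1,\infty)\times(0,\infty)$ into finitely many points and analytic graphs $\rho=\rho(\kappa)$. Along one graph, $m_{k,l}-\lambda m^*_{k,l}$ is analytic in $\kappa$. If it is not identically zero, it has countably many zeros. If it is identically zero, the previous paragraph gives $m_{k,l}(\rho(\kappa))=0$ at every rational $\kappa$, and hence along the whole graph. In that case the graph contains no solution of (5). There are countably many choices of pairs, which completes the proof. $\square$

The next lemma is the Gaussian version of the argument of Brelot and Choquet [4] for harmonic polynomials.

**Lemma 3 (Factors of Hermite transforms).** *If $p\ne0$, every irreducible real factor of $P$ takes both signs and has multiplicity one.*

*Proof.* Otherwise $P=AS$, where $A\ge0$ is nonconstant. Since $\deg S<\deg p$, integration by parts gives $\int PSG=\pm\int G\,p(\partial)S=0$. But $\int PSG=\int AS^2G>0$. $\square$

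*Proof of Theorem 1.* We may assume $q\ne0$. Write $n=\deg p$, $Z=Z(\Psi_p)$ and $Z'=Z\setminus\{P=0\}$. Both $\Psi_p$ and $\Psi_q$ vanish on $Z$. By (2), so does the polynomial
$$D=PQ^*-QP^* .$$

**Step 1: $Z'$ meets almost every open ray from the origin.** Let $\theta$ be a unit vector with $p(\theta)\ne0$. Let $r_0$ be the largest positive root of $r\mapsto P(r\theta)$, with $r_0=0$ if there is none. On $(r_0,\infty)$,
$$\Psi_p(r\theta)=G(r\theta)P(r\theta)\big(1-T(r)\big),\qquad T(r)=\lambda(r^2)\frac{P^*(r\theta)}{P(r\theta)} .$$
As $r\to\infty$, the last fraction tends to $\kappa^{-2n}$, so $T(r)\to+\infty$. If $r_0>0$, then $T(\kappa r_0)=0$. If $r_0=0$, then $T(0^+)=\kappa^{-d-n-i}<1$, where $i\geq0$ is the order of vanishing of $P(r\theta)$ at $0$. In both cases, $1-T$ takes both signs on $(r_0,\infty)$. By $(\ast)$ it has a zero-crossing $r$ there, and $r\theta\in Z'$.

**Step 2: $D$ is the zero polynomial.** Suppose not. The open set $\{D\ne0\}$ is then dense and does not meet $Z$. By $(\ast)$, on each of its components either $\Psi_p\ge0$ or $\Psi_p\le0$. Let $V_+$ and $V_-$ be the unions of the components of each type. The zeros of $\Psi_p$ are nowhere dense, so $Z=\overline{V_+}\cap\overline{V_-}$. Thus $Z$ and $Z'$ are semialgebraic.

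On $Z'$ we have $P^*\neq0$ and $P/P^*=\lambda(|x|^2)$. The set
$$\big\{\big(|x|^2,\;P(x)/P^*(x)\big):x\in Z'\big\}$$
is therefore a semialgebraic subset of the graph of $\lambda$. An exponential is not an algebraic function on any interval, so this set is finite. Hence $Z'$ lies in finitely many spheres centered at the origin.

By Step 1, one of these spheres, say $\{|x|^2=\rho\}$ with $\rho>0$, meets $Z'$ in a set of positive surface measure. Both $\Psi_p$ and $\Psi_q$ then vanish on the whole sphere. This follows from analyticity if $d\ge2$, and from parity if $d=1$.

Spherical harmonics of different degrees are linearly independent. By (2) and (4), every pair $(k,l)$ that occurs with $H_l\ne0$ in the expansion of $p$ or of $q$ satisfies
$$m_{k,l}(\rho)=\lambda(\rho)\,m^*_{k,l}(\rho).$$
Since $P$ does not vanish identically on the sphere, one pair occurring in $p$ has $m_{k,l}(\rho)\ne0$. As $\kappa\notin\mathcal R_d$, this is the only pair that occurs in either polynomial. Then $P^*/P$ and $Q^*/Q$ both equal $m^*_{k,l}(|x|^2)/m_{k,l}(|x|^2)$. So $D=0$, a contradiction.

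**Step 3: $q/p$ is constant.** Comparing top-degree parts in $PQ^*=QP^*$ gives $\kappa^{-2\deg q}=\kappa^{-2n}$, so $\deg q=n$. The identity now says that $Q/P$ is invariant under $x\mapsto\kappa x$. Evaluating at $\kappa^jx$ and letting $j\to\infty$ gives $Q/P=q/p$.

Write $q/p=B/A$, where $A$ and $B$ are coprime and homogeneous of the same degree $n_0$. Then $P=AS$ and $Q=BS$ for a polynomial $S$, and (2) becomes
$$\Psi_p=A\,R,\qquad\Psi_q=B\,R,\qquad R(x)=G(x)\big(S(x)-\kappa^{-n-n_0}\lambda(|x|^2)S(x/\kappa)\big).$$

Suppose $n_0\ge1$. Let $A_1$ be an irreducible factor of $A$, and choose $i$ with $\partial_iA_1\ne0$. By Lemma 3, $A_1$ takes both signs and does not divide $P/A_1$. It does not divide $B$ or $\partial_iA_1$ either. The sign-changing criterion therefore gives $y\in\mathbb R^d$ with
$$A_1(y)=0,\qquad B(y)\cdot S(y)\cdot(A/A_1)(y)\cdot\partial_iA_1(y)\ne0 .$$
Here $y\ne0$, because $B(0)=0$. By homogeneity, $A(ry)=0$, $\nabla A(ry)\ne0$ and $B(ry)\ne0$ for all $r>0$. Moreover $r\mapsto S(ry)$ is a nonzero polynomial, so the exponential term dominates and $R(ry)\ne0$ for large $r$. For such an $r$, the point $ry$ is a zero-crossing of $\Psi_p$ at which $\Psi_q\ne0$. This contradicts the hypothesis. Hence $n_0=0$, and $q$ is a multiple of $p$. $\square$

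For the filter $G-\beta G_\kappa$, the only change is that $\lambda(0)=\beta\kappa^{-d}$. When $\kappa$ is algebraic, the proof uses only that this number is algebraic and lies in $(0,1)$.

### C.2 Proofs of Theorem 2 and Corollary 1

The following reduction is due to Allen and Kon [1]. We include it in the form needed for Definition 3.

*Proof of Theorem 2.* Let $f$, $g$ and $\sigma_j$ be as in Definition 3, and set $t_j=1/\sigma_j$. Let $p$ be the leading polynomial of $f$, of degree $n$. Let $v$ be any nonzero linear combination of $f$ and $g$, with leading polynomial $q$. By (1), uniformly on $\mathbb R^d$,
$$t_j^{-n}\,U_f(\cdot,t_j)\to\Psi_p,\qquad t_j^{-\deg q}\,U_v(\cdot,t_j)\to\Psi_q .$$

Take $x\in Z(\Psi_p)$ and an open ball around $x$. For large $j$, the function $U_f(\cdot,t_j)$ takes both signs in this ball. By $(\ast)$ it has a zero-crossing there, and $U_v(\cdot,t_j)$ vanishes at that point. Letting $j\to\infty$ shows that $\Psi_q$ has a zero in the closed ball. As the ball is arbitrary, $\Psi_q(x)=0$. By Theorem 1, $q$ is a nonzero multiple of $p$.

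If $g=0$ there is nothing to prove. Otherwise the leading polynomial of $g$ is $cp$ for some $c\neq 0$. The combination $v=g-cf$ has $p^v_n=0$, so it cannot have a nonzero multiple of $p$ as its leading polynomial. Hence $v=0$. $\square$

*Proof of Corollary 1.* Suppose that $h^\mu_\sigma=h^\nu_\sigma$ almost everywhere. Every neighborhood of a point of $Z(\mu*\psi_\sigma)$ then contains points where $\nu*\psi_\sigma>0$ and points where $\nu*\psi_\sigma\le0$. By continuity, $\nu*\psi_\sigma$ vanishes on $Z(\mu*\psi_\sigma)$. Theorem 2 gives $\nu=c\mu$, and comparing total masses gives $c=1$. $\square$

## D Proofs of Section 5

### D.1 Lower bounds on the diagonal entries

For $n\ge1$, let
$$\gamma_n=\min\Big\{1,\ \min_{2k+l=n}|E_{k,l}|\Big\}.$$

**Lemma 4 (Small divisors).** *For every rational $\kappa>1$, we have $\gamma_n\ge\exp(-Cn^3\log^3(n+1))$ for all $n\geq1$. For almost every $\kappa>1$, we have $\gamma_n\ge C^{-n}$ for all $n\geq1$.*

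*Proof.* **Rational ratios.** We use the following transcendence measure [5], sharpened in [21]. For algebraic $\kappa>1$, there is $C$ such that every nonzero integer polynomial $F$, of degree at most $n$ and with coefficients bounded by $H$ in absolute value, satisfies
$$|F(\log\kappa)|\ge\exp\big(-Cn^2(n+\log H)(1+\log n)^2\big).$$
For rational $\kappa$, the number $\rho_*$ is a rational multiple of $\log\kappa$, and
$$E_{k,l}=\sum_{i=0}^k\binom ki\frac{(-\rho_*)^i}{b_{i,l}}\big(1-\kappa^{-2k-2l-2i}\big).$$
For $2k+l=n\geq1$, this is a polynomial in $\log\kappa$ with rational coefficients and nonzero constant term. Each $b_{i,l}$ divides $b_{k,l}$, which is at most $(d+2n)^n$. We can therefore clear denominators with an integer at most $e^{Cn\log(n+1)}$, and the resulting coefficients obey a bound of the same form. The first claim follows.

**Almost every ratio.** Write $\kappa=e^\tau$. The functions $\rho_*=2d\tau/(1-e^{-2\tau})$ and $E_{k,l}$ are holomorphic in the half-plane $\operatorname{Re}\tau>0$. At $\tau_0=1+11\pi i/4$, the real part of $\rho_*$ has the sign of $1-11\pi/(4e^2)$, which is negative. Let $2k+l=n$. Since $2k+2l\geq n$, (3) gives
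$$|E_{k,l}(\tau_0)|\ge1-e^{-n+O(\sqrt n)}\ge\tfrac12$$
for large $n$.

Fix a compact interval $I\subset(0,\infty)$. Choose an open disc that contains $I$ and $\tau_0$ and whose closure lies in the half-plane. Until the end of this proof, implied constants may depend on this disc. By (3), $|E_{k,l}|\le e^{O(\sqrt n)}$ on it. Map it to the unit disc by a Möbius transformation that sends $\tau_0$ to $0$. The image of $I$ lies in $\{|w|\le s\}$ for some $s<1$. Put $s'=(1+s)/2$.

By Jensen's formula, $E_{k,l}$ has $O(\sqrt n)$ zeros in $\{|w|<s'\}$. Divide it by the Blaschke product of these zeros for that disc. The quotient has no zeros there, is bounded by $e^{O(\sqrt n)}$, and has modulus at least $1/2$ at $0$. By Harnack's inequality, its modulus is at least $e^{-O(\sqrt n)}$ on $\{|w|\le s\}$. Consequently, for large $n$,
$$|E_{k,l}(\tau)|\ge e^{-O(\sqrt n\log n)}\ge e^{-n}$$
at every $\tau\in I$ whose distance to these zeros is at least $n^{-4}$.

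There are at most $n$ pairs with $2k+l=n$. The points of $I$ excluded at degree $n$ thus have measure $O(n^{-5/2})$. By the Borel–Cantelli lemma, almost every $\tau\in I$ satisfies $\gamma_n\ge e^{-n}$ for all large $n$.

Finally, each $E_{k,l}$ with $(k,l)\ne(0,0)$ is nonzero at rational $\kappa$, so it has only countably many zeros. For almost every $\kappa$, the finitely many remaining $\gamma_n$ are therefore positive, and can be absorbed into $C$. $\square$

### D.2 Proof of Theorem 3

Let $\mu,\nu$ be as in Definition 5. Put $v=\nu-\mu$, $q_n=p^v_n$ and $t_j=1/\sigma_j$. Note that $q_0=0$. Let $K=\lfloor L/A\rfloor$, where $A\ge1$ is a large constant chosen in Step 1. Then $K\le J$ and $\eta\le e^{-A^2K^2}$. Since $\mathcal W(\mu,\nu)\le2$, we may assume that $K$ is large.

**Step 1: the response along the boundary is very flat.** Fix a unit vector $\theta$, take $r_\theta$ from Lemma 1 applied to $\mu$, and define
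$$\Phi(t)=U_v(r_\theta(t)\theta,t)=U_\nu(r_\theta(t)\theta,t).$$
This function is holomorphic and bounded by $C$ on $|t|\le t_0$. Let $j_0$ be the first index whose inverse scale $1/\sigma_{j_0}$ is at most half of the constant $t_0$ of Lemma 1. Increasing it if necessary, we assume $j_0\ge1$, so that below $t_0$ always denotes that constant.

We claim that $|\Phi(t_j)|\le C\eta^{1/d}$ for $j_0\le j<K$. Let $x_0=r_\theta(t_j)\theta$ and $s=|\Phi(t_j)|$. The first and second derivatives in $x$ of $U_\mu$ and $U_\nu$ are bounded by $C$, and $|\nabla U_\mu(x_0,t_j)|\ge1/C$. On a ball of radius $s/C$ around $x_0$, the function $U_\nu(\cdot,t_j)$ therefore has constant sign, while $U_\mu(\cdot,t_j)$ takes each sign on a fixed fraction of the ball. If $X\sim\mu*G_{\sigma_j}$, the density of $X/\sigma_j$ is at least $1/C$ on this ball. Hence $\eta\ge s^d/C$, which is the claim.

Let $\Pi$ be the Lagrange interpolation polynomial of $\Phi$ at the nodes $t_j$, $j_0\le j<K$. These nodes are separated by at least $C^{-K}$. So on $|t|\le t_0$,
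$$|\Pi(t)|\le C^{K^2}\eta^{1/d}\le\kappa^{-K^2},$$
provided $A$ is large enough. Apply the maximum principle to $(\Phi-\Pi)/\prod_{j_0\le j<K}(t-t_j)$. On the circle $|t|=t_{K-1}$, we obtain
$$|\Phi(t)|\le\kappa^{-K^2}+C\prod_{j_0\le j<K}\frac{4t_j}{t_0}\le C^K\kappa^{-K^2/2}.$$
By Cauchy's estimate, the Taylor coefficients of $\Phi$ satisfy
$$\big|[t^n]\Phi\big|\le C^K\kappa^{-K^2/2+nK}\le\zeta:=\kappa^{-K^2/5}\qquad(n\le K/4).\tag{6}$$

**Step 2: from the boundary to the moments.** For $q$ homogeneous of degree $n\ge1$, take the $Y_l$ of (4) and let
$$\|q\|=\sum_{2k+l=n}\ \max_{|\theta|=1}|Y_l(\theta)| .$$
Since $b_{k,l}\ge1$, we have $\max_{|\theta|=1}|q(\theta)|\le\|q\|$. By (2), (3) and (4),
$$|\Psi_q(r\theta)|\le C^n\|q\|\qquad(r\in\mathbb C,\ |r-r_*|\le1).\tag{7}$$
Since $\lambda(\rho_*)=1$, we also have
$$\Psi_q(r_*\theta)=G(r_*\theta)\sum_{2k+l=n}r_*^l\,E_{k,l}\,Y_l(\theta).$$
The orthogonal projection onto the spherical harmonics of degree $l\le n$ increases the supremum norm by at most the square root of the dimension of that space, which is at most $C^n$. Hence
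$$\|q\|\le C^n\gamma_n^{-1}\max_{|\theta|=1}|\Psi_q(r_*\theta)|.\tag{8}$$

Expanding $U_v$ as in (1) gives the triangular system
$$[t^n]\Phi=\Psi_{q_n}(r_*\theta)+\sum_{1\le i<n}[t^{n-i}]\,\Psi_{q_i}(r_\theta(t)\theta).$$
By (7) and Cauchy's estimate on $|t|=t_0$, the $i$-th term of the sum is at most $C^n\|q_i\|$ in absolute value. Let $S_n=\zeta+\sum_{1\le i\le n}\|q_i\|$. Since $\theta$ was arbitrary, (6) and (8) give $S_n\le C^n\gamma_n^{-1}S_{n-1}$ for $1\le n\le K/4$. Therefore
$$S_N\le\frac{C^{N^2}\,\zeta}{\gamma_1\cdots\gamma_N}\qquad(1\le N\le K/4).\tag{9}$$

**Step 3: from the moments to the Wasserstein distance.** For a multi-index $\alpha$ of order $n\ge1$, the polarization formula gives
$$\Big|\int z^\alpha\,dv\Big|=|\partial^\alpha q_n|\le n^n\max_{|\theta|=1}|q_n(\theta)|\le n^n\|q_n\| .$$
Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$. By the multivariate Jackson theorem [7], there is a polynomial of total degree at most $N$ within $C/N$ of $\varphi$ on $[-1,1]^d$. It is bounded by $C$ on this cube, so its coefficients in the tensor Chebyshev basis are bounded by $C$. The absolute values of its monomial coefficients thus sum to at most $C^N$. Kantorovich duality and (9) now give
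$$\mathcal W(\mu,\nu)\le\frac CN+\frac{C^{N^2}\,\kappa^{-K^2/5}}{\gamma_1\cdots\gamma_N}\qquad(1\le N\le K/4).\tag{10}$$

For almost every $\kappa$, Lemma 4 gives $\gamma_1\cdots\gamma_N\ge C^{-N^2}$. Take $N=\lfloor cK\rfloor$ with $c>0$ small enough. The second term of (10) is then at most $\kappa^{-K^2/10}$, so $\mathcal W(\mu,\nu)\le C/L$.

For rational $\kappa$, Lemma 4 gives $\gamma_1\cdots\gamma_N\ge\exp(-CN^4\log^3(N+1))$. Take $N=\lfloor\sqrt K/\log K\rfloor$. The second term of (10) is at most $\kappa^{-K^2/5}e^{CK^2/\log K}$, so $\mathcal W(\mu,\nu)\le C\log L/\sqrt L$. $\square$
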